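# Collusion-resistance via Posted Prices: A Simple Proof for Deterministic Single-Bidder Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira, Gafni and Resnick characterized the deterministic, truthful single-bidder transaction fee mechanisms that resist incentive-compatible and individually rational deterministic collusion. We give a simpler, self-contained proof in their model. It rests on one observation: all values served by a truthful collusion make the same net payment. For every value distribution, the resistant mechanisms are the posted prices with constant burn at which no lower price earns the miner more. Differentiating the revenue gives their theorem for regular distributions. It also gives their non-regular theorem when the distribution function is differentiable, and we show that this statement can fail otherwise. As in their results, a price cut counts as an attack only if the miner strictly gains. We also treat the convention in which an indifferent miner colludes.

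## 1 Introduction

A transaction fee mechanism (TFM) is run by a miner who can make private deals with the users. Roughgarden [13] asked for mechanisms that are truthful for the users, truthful for the miner, and immune to such deals. Chung & Shi [4], Gafni & Yaish [6] and Chung, Roughgarden & Shi [3] proved strong impossibility results for this goal. Ferreira, Gafni & Resnick [5] then restricted attention to collusions that are themselves incentive-compatible (IC) and individually rational (IR). Related restrictions appear in the work of Laffont & Martimort [10] and of Ganesh, Thomas & Weinberg [7].

The main result of [5] describes the deterministic single-bidder mechanisms that survive such collusion. The proof for regular distributions uses Myerson's characterization of truthful auctions [11], a lemma on composing a collusion with an auction, an analysis of collusions that are only IC, and Myerson's identity between revenue and virtual welfare. The non-regular theorem is stated there without a separate proof.

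Our starting point is that there is no need to determine what a collusion looks like. An upper bound on the miner's utility is enough, and one newly served bidder supplies it.

**Example 1.1 (The new customer, informal).** A protocol sells an item for 8 USD and burns 2 USD per sale. Suppose that some truthful side deal, however elaborate, serves a buyer whose value is 6 USD. Her net payment $\rho$ is at most 6. Every other served buyer also pays $\rho$, since either of the two could pose as the other. So the miner keeps $\rho-2$ per sale, and sells only to values of at least $\rho$. Buyers who get nothing cannot be charged. The deal therefore earns the miner no more than a plain price cut to $\max\{\rho,2\}$.

That equal allocations must carry equal payments is the classical taxation principle (see [9,12]). The two collusions that we use for the converse are those of [5]. Comparing a price with all lower prices by revenue also appears in [5], for one discrete distribution, in the proof of Theorem 3.10. Our contribution is a direct proof of the whole characterization from these ingredients.

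We know of no proof of the characterization other than that of [5], but two later works study nearby questions. Ganesh, Thomas & Weinberg [8, Section 3] use virtual welfare to find the posted prices with burn that the miner cannot improve on off-chain. Babaioff, Chen, Chen & Feng [1, Section 3.1] describe the single-buyer Pareto frontier, without burn, by decomposing randomized mechanisms into posted prices.

### 1.1 Our Results

Mechanisms and collusions are deterministic throughout, and there is one real bidder. Section 2 gives the model of [5] and spells out its implicit conventions on ties.

We prove a single characterization that holds for all value distributions (Theorem 3.2). Its proof uses only a two-line lemma. It needs neither of Myerson's results, and no virtual values, ironing or densities. The two theorems of [5] then follow from the product rule: Theorem 3.5 for regular distributions, and Theorem 3.6 for non-regular distributions with a differentiable distribution function. We keep their original numbers.

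Appendix A treats the other conventions on ties. Appendix B shows that the statement of Theorem 3.6 can fail without differentiability, in which case Theorem 3.2 still gives the answer.

## 2 Model and Preliminaries

There is one item, a miner, and one bidder whose value $v\in\mathbb R_+$ is drawn from a distribution $F$. All maps are deterministic and Borel measurable.

### 2.1 Transaction Fee Mechanisms

**Definition 2.1 (Mechanism).** A mechanism assigns to each bid $z\in\mathbb R_+$ an allocation $x(z)\in\{0,1\}$, a payment $p(z)$ and a burn $\beta(z)$, with
$$0\le\beta(z)\le p(z)\le z\,x(z).$$
The bidder's utility is $v\,x(z)-p(z)$, and the miner's is $p(z)-\beta(z)$. Their sum is the *joint utility*.

As in [5, Section 3], nothing is allocated, paid or burnt when two or more bids are submitted. As is implicit there, some bid wins, and ties favor the bidder, meaning that the set of winning bids is closed. Remark A.2 removes these last two conventions.

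**Definition 2.2 (Posted price).** For $0\le b^*\le v^*$, the *posted price $v^*$ with constant burn $b^*$* is the mechanism with $x(z)=\mathbf 1[z\ge v^*]$, $p=v^*x$ and $\beta=b^*x$. The miner's expected utility at price $r$ and burn $b$ is
$$\mathrm{Rev}_b(r)=(r-b)\Pr[v\ge r].$$

### 2.2 The TFM Desiderata

**Definition 2.3 (DSIC, MMIC).** A mechanism is *dominant strategy incentive-compatible* (DSIC) if $v\,x(v)-p(v)\ge v\,x(z)-p(z)$ for all $v,z$. A *miner strategy* may omit the real bid, which replaces it by $0$, and may append fake bids. A mechanism is *myopic miner incentive-compatible* (MMIC) if no miner strategy ever raises the miner's utility.

Posted prices are DSIC. Every mechanism in this model is MMIC, since omitting the bid or appending fake bids earns $0$.

### 2.3 Incentive-Compatible and Individually-Rational Collusion

**Definition 2.4 (Collusion).** A collusion $(c,t)$ maps each reported bid vector to a bid vector $c(\cdot)$ that is submitted to the mechanism, and to a transfer $t(\cdot)\in\mathbb R$ from the miner to the bidder. On a single report $v$, the allocation, the bidder's net payment and the miner's utility are
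$$y(v)=x(c(v)),\qquad q(v)=p(c(v))-t(v),\qquad m(v)=q(v)-\beta(c(v)).$$
We say that $v$ is *served* if $y(v)=1$. Every collusion must be ex-post individually rational for the bidder:
$$q(v)\le v\,y(v)\quad\text{for all }v.\tag{1}$$

**Definition 2.5 (IC and IR).** A collusion is *IC* if
$$v\,y(v)-q(v)\ge v\,y(w)-q(w)\quad\text{for all }v,w,\tag{2}$$
and the miner never earns more than $m(v)$ by applying a miner strategy to the report $v$ before it enters $(c,t)$. It is *IR* if each party's expected utility is at least what that party gets from truthful play without the collusion.

**Definition 2.6 (Resistance).** An IC and IR collusion is *successful* if

- (a) it strictly raises the joint utility at some value, and
- (b) if it uses any transfers, it strictly raises the miner's expected utility.

A mechanism is *(IC+IR)-collusion-resistant* if no collusion against it is successful.

*Remark 2.7.* Doing nothing is an IC and IR collusion, so some gain must be required. Definition 2.14 of [5] leaves this gain unspecified, and the two clauses record how the notion is used there.

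Clause (a) comes from the proofs of Proposition 3.2 and Theorem 3.5 of [5]. They count a transfer-free change of one bid as an attack because it raises the joint utility. Clause (b) comes from Theorem 3.6, Example 3.3 and the proof of Theorem 3.10 of [5]. These do not count a price cut that leaves the miner's revenue unchanged. Dropping (b) only affects ties in revenue, and the same proof applies (Proposition A.1).

## 3 The Single Bidder Case

**Lemma 3.1.** *Suppose that $y:\mathbb R_+\to\{0,1\}$ and $q:\mathbb R_+\to\mathbb R$ satisfy (1) and (2), and that some value is served. Then all served values pay the same amount $\rho$, every served value is at least $\rho$, and unserved values pay at most $0$.*

*Proof.* If $v$ and $w$ are served, then (2) gives $q(v)\le q(w)$, and equality follows by symmetry. The other two claims are (1). ∎

**Theorem 3.2.** *Let $F$ be any distribution on $\mathbb R_+$. In the model of Section 2, a deterministic single-bidder mechanism is DSIC and (IC+IR)-collusion-resistant if and only if it is a posted price $v^*$ with a constant burn $b^*\le v^*$ such that*
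$$\mathrm{Rev}_{b^*}(r)\le \mathrm{Rev}_{b^*}(v^*)\quad\text{for all } r\in[b^*,v^*).\tag{$\star$}$$

*Proof.* **Sufficiency.** Suppose that a collusion succeeds against such a posted price. Its joint utility at $v$ is $(v-b^*)\,y(v)$. Values $v\ge v^*$ already attain the maximum $v-b^*\ge0$ without collusion, so by (a) the collusion serves some $w<v^*$.

By Lemma 3.1, the common net payment satisfies $\rho\le w<v^*$. Hence $r=\max\{\rho,b^*\}$ lies in $[b^*,v^*)$, and for every $v$,
$$m(v)\;\le\;(\rho-b^*)\,y(v)\;\le\;(r-b^*)\,\mathbf 1[v\ge r].\tag{3}$$
The second inequality holds because either $\rho\le b^*$, or $r=\rho$ and all served values are at least $r$. Taking expectations,
$$\mathbb E[m(v)]\le\mathrm{Rev}_{b^*}(r)\le\mathrm{Rev}_{b^*}(v^*).$$
Since $t(w)=v^*-\rho>0$, this contradicts (b).

**Necessity.** Let the mechanism be DSIC and resistant. Apply Lemma 3.1 to $(x,p)$, and call the common payment $v^*$. Winning bids are at least $v^*$. Losers pay $0$, so a losing value above $v^*$ would gain by imitating a winner. As ties favor the bidder, the set of winning bids is $[v^*,\infty)$.

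For $0\le r\le v^*$, call a collusion an *$r$-cashback* if it replaces each single report $v\ge r$ by a winning bid whose burn is at most $r$, refunds $v^*-r$ on these reports, and does nothing on all other inputs.

Under an $r$-cashback the bidder faces the posted price $r\le v^*$. So (1) and (2) hold, and she is no worse off at any value. The miner earns $m(v)\ge0$, whereas omitting the report earns $m(0)\le q(0)\le 0$ and appending fake bids earns $0$. Thus every cashback is IC, and is IR for the bidder. We use this twice.

*The burn is constant.* Suppose that $\beta(h)>\beta(\ell)$ for winning bids $h,\ell$. Replacing $h$ by $\ell$, and changing nothing else, is a $v^*$-cashback with no transfers. It raises the miner's utility and the joint utility at $h$, and changes neither elsewhere, so it is successful. Hence all winning bids have the same burn $b^*\le v^*$.

*Condition $(\star)$ holds.* Suppose that $r\in[b^*,v^*)$ violates it. The $r$-cashback that submits the bid $v^*$ earns the miner $\mathrm{Rev}_{b^*}(r)>\mathrm{Rev}_{b^*}(v^*)$. It raises the joint utility from $0$ to $v-b^*>0$ at every $v\in(r,v^*)$, so it is successful. ∎

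*Remark 3.3.* The sufficiency proof in [5] takes an IC collusion that benefits the bidder to be a lower posted price. The definitions allow other collusions too. In Example 1.1, the miner could pay the bidder 3 USD unconditionally while raising the price to 10 USD. This is IC and benefits every value. The proof above needs no separate case for such collusions.

It remains to rewrite $(\star)$ in the language of [5].

**Definition 3.4.** Let $F$ have a density $f$. The *virtual value with burn $b$* is
$$\phi_b(v)=v-b-\frac{1-F(v)}{f(v)},$$
defined where $f(v)>0$. We call $F$ *regular* if $f$ is positive exactly on an interval $I$, and $\phi_0$ is non-decreasing on $I$. The *Myerson price* $\mu(b)$ is the maximizer of $\mathrm{Rev}_b$ on $[b,\infty)$. If there are several we take their supremum, and if there is none we set $\mu(b)=\infty$.

With a density, $\mathrm{Rev}_b$ is continuous, so a finite $\mu(b)$ earns strictly more than every higher price. Therefore
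$$(\star)\ \text{ implies }\ v^*\le\mu(b^*).\tag{4}$$
Write $\phi_b(v)f(v)$ for $(v-b)f(v)-(1-F(v))$, also where $f(v)=0$. The product rule applied to $(v-b)(1-F(v))$ gives the familiar marginal revenue formula (cf. [2]):
$$\mathrm{Rev}_b(r)-\mathrm{Rev}_b(s)=\int_r^s\phi_b(v)f(v)\,dv.\tag{5}$$

**Theorem 3.5 ([5]).** *Let $F$ be regular. In the model of Section 2, a deterministic single-bidder mechanism is DSIC and (IC+IR)-collusion-resistant if and only if it is a posted price $v^*$ with a constant burn $b^*$, where $b^*\le v^*\le\mu(b^*)$.*

*Proof.* The integrand in (5) is $-1$ to the left of $I$, has the sign of the non-decreasing function $\phi_b$ on $I$, and is $0$ to the right of $I$. So $\mathrm{Rev}_b$ strictly increases up to some point (possibly $b$ or $\infty$) and is non-increasing afterwards. In particular, it is non-decreasing between $b$ and $\mu(b)$. Together with (4), this shows that $(\star)$ is equivalent to $v^*\le\mu(b^*)$. Apply Theorem 3.2. ∎

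**Theorem 3.6 ([5]).** *Let $F$, not necessarily regular, have a density $f$ with $F'(v)=f(v)$ whenever $v>0$ and $F(v)<1$. In the model of Section 2, a deterministic single-bidder mechanism is DSIC and (IC+IR)-collusion-resistant if and only if it is a posted price $v^*$ with a constant burn $b^*$, where $b^*\le v^*\le\mu(b^*)$ and no $v'<v^*$ satisfies*
$$\phi_{b^*}(v')=0\quad\text{and}\quad\int_{v'}^{v^*}\phi_{b^*}(v)f(v)\,dv>0.\tag{6}$$

*Proof.* By Theorem 3.2 and (4), it suffices to show that $(\star)$ fails exactly when some $v'<v^*$ satisfies (6). Every root of $\phi_{b^*}$ is at least $b^*$, so by (5) such a $v'$ violates $(\star)$.

Conversely, suppose that $(\star)$ fails, and let $v'$ maximize $\mathrm{Rev}_{b^*}$ on $[b^*,v^*]$. Then
$$\mathrm{Rev}_{b^*}(v')>\mathrm{Rev}_{b^*}(v^*)\ge0=\mathrm{Rev}_{b^*}(b^*),$$
so $v'$ is an interior point and $F(v')<1$. The derivative vanishes at $v'$, that is, $(v'-b^*)f(v')=1-F(v')>0$. Hence $f(v')>0$ and $\phi_{b^*}(v')=0$. The integral in (6) is positive by (5). ∎

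## Appendix A. Other Ways to Break Ties

Neither appendix is needed for the proofs above. We first let an indifferent miner take part in any collusion. When $F$ has a density, let $\mu^-(b)$ be the least maximizer of $\mathrm{Rev}_b$ on $[b,\infty)$, or $\infty$ if there is none.

**Proposition A.1.** *Drop clause (b) from Definition 2.6. Then, under their respective hypotheses,*

1. *Theorem 3.2 holds with strict inequality in $(\star)$;*
2. *Theorem 3.5 holds with $\mu^-$ in place of $\mu$, and so is unchanged when the maximizer is unique;*
3. *Theorem 3.6 holds with $\mu^-$ in place of $\mu$, and with $\ge0$ in place of $>0$ in (6).*

*Proof.* 1. For sufficiency, (3) now gives $\mathbb E[m(v)]<\mathrm{Rev}_{b^*}(v^*)$, which contradicts IR. For necessity, the last cashback now succeeds as soon as $\mathrm{Rev}_{b^*}(r)\ge\mathrm{Rev}_{b^*}(v^*)$. Nothing else changes.

2. The proof of Theorem 3.5 shows that $\mathrm{Rev}_b$ strictly increases up to $\mu^-(b)$ and is non-increasing afterwards.

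3. The strict form of $(\star)$ implies $v^*\le\mu^-(b^*)$, and by (5) it excludes every root $v'<v^*$ with a non-negative integral.

Conversely, suppose that the strict form fails and $v^*\le\mu^-(b^*)$. Then $b^*<v^*\le\mu^-(b^*)$, so $b^*$ is not a maximizer, and hence $F(b^*)<1$. The maximum of $\mathrm{Rev}_{b^*}$ on $[b^*,v^*]$ is therefore positive. Since the strict form fails, this maximum is attained at some $v'<v^*$. So $v'$ is interior and $F(v')<1$. As in the proof of Theorem 3.6, $\phi_{b^*}(v')=0$, and the integral is non-negative by (5). ∎

*Remark A.2.* Section 2.1 set aside two kinds of DSIC mechanism. The first never sells. It is resistant, since its joint utility is always $0$.

The second has the winning set $(v^*,\infty)$ and price $v^*$. If some winning bid $\ell$ burns less than $v^*$, then replacing the report $v^*$ by $\ell$ is a successful $v^*$-cashback. Otherwise the whole payment is burnt, and no collusion can raise the joint utility $\max\{v-v^*,0\}$. The mechanism is then resistant, and under truthful play it gives both parties the same utilities as the posted price $v^*$ with burn $v^*$.

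## Appendix B. A Density for Which the Root Condition Fails

The differentiability hypothesis of Theorem 3.6 is not written in [5], but the existence of a density is not enough. Take zero burn, and let $f=3/4$ on $[2,3]$, $f=1/128$ on $(3,35]$, and $f=0$ elsewhere. Then
$$\phi_0(v)=\begin{cases}2v-10/3&2\le v\le3,\\ 2v-35&3<v\le35.\end{cases}$$
The only root is $17.5$. The two peaks of the revenue are $\mathrm{Rev}_0(2)=2$ and $\mathrm{Rev}_0(17.5)=17.5^2/128>2$, so $\mu(0)=17.5$.

The price $v^*=4$ is below $\mu(0)$ and has no root beneath it, so it meets the conditions listed in Theorem 3.6. However, $\mathrm{Rev}_0(4)=31/32<\mathrm{Rev}_0(2)$, so by Theorem 3.2 it is not resistant. The revenue peaks at a kink at $2$, which $(\star)$ detects and (6) does not.
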